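\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\by}{\mathbf y}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Minimization without dimension reduction]{Minimizing a regression function of few features without dimension reduction: minimax rates uniform in the ambient dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of the minimum of a regression function and of its location under passive design, when the function has $d$ arguments but depends only on $r$ unknown variables or linear features. The usual approach first recovers these features, which is impossible when $d$ is very large. We show that this step can be omitted. Suppose that the minimum is global, nondegenerate and well separated, that the link function has smoothness $\beta\ge2$ at the minimizer, and that the features have there a positive density of smoothness $\beta-2$. Suppose also that the noise is independent of the design and has a known distribution. Then an average of the design points, with weights computed from the responses alone, estimates a minimizer with a quadratic risk that does not involve $d$. This risk is of order $n^{-2(\beta-1)/(2\beta+2r+4\gamma-4)}$ for ordinary smooth noise of order $\gamma>1$, and $(\log n)^{-3(\beta-1)/2}$ for Gaussian noise. For $\beta>2$ we obtain analogous rates for the minimum. For Laplace, symmetric gamma and Gaussian noise, we prove that these rates are minimax over unknown linear features and designs, for every $d\ge n+r$. If moreover $\beta>r+5$, the link and the feature density are globally smooth and the gradient stays away from zero outside a neighbourhood of the minimizer, then the polynomial rate for the minimizer is attained without knowing $r$ or the noise distribution.
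\end{abstract}

\keywords{multivariate regression model, passive design, minimization of a function, minimax rates, deconvolution, stationary phase}
\maketitle

\section{Introduction}

Suppose that we observe $n$ pairs $(x_j,y_j)\in\R^d\times\R$ satisfying
\begin{equation}\label{model}
y_j=f(x_j)+\xi_j,\qquad j=1,\dots,n,
\end{equation}
where $f$ is unknown, the $x_j$ are independent and identically distributed (i.i.d.) with an unknown distribution, and the errors $\xi_j$ are i.i.d. and independent of the $x_j$. We wish to estimate the minimum $f^*$ of $f$ and a point where it is reached.

When the statistician may choose the $x_j$, the design is called active. This problem goes back to \citet{KW}, and \citet{PT} found the optimal rate for the minimizer, whose exponent does not depend on $d$. The passive design of \eqref{model} was considered by \citet{HN}. For strongly convex $\beta$-H\"older functions, the optimal quadratic risks for the minimizer and for the minimum are of order
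\begin{equation}\label{classical}
n^{-\frac{2(\beta-1)}{2\beta+d}}\qquad\text{and}\qquad n^{-\frac{2\beta}{2\beta+d}},
\end{equation}
as shown by \citet{Ts} and, for $\beta>2$, by \citet{AGT}, respectively.

These rates are of little use for large $d$. It is therefore natural to assume that
\begin{equation}\label{ridge}
f(x)=g(Wx),\qquad g:\R^r\to\R,\qquad W\in\R^{r\times d},\quad WW^\top=I_r,
\end{equation}
where the link $g$ and the matrix $W$ are unknown. If $z^*$ is the minimizer of $g$, then $\|W\hat x-z^*\|$ is the distance from an estimator $\hat x$ to the set of minimizers of $f$. \citet{AGL} studied the case where $W$ selects $r$ coordinates and the noise is Gaussian. They identify the active variables by the method of \citet{BL}, minimize over these variables, and obtain \eqref{classical} with $r$ in place of $d$, up to logarithmic factors. Their guarantee needs a lower bound on the active partial derivatives at some point and a sample size at least exponential in $d$.

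Other ways of recovering $W$ tolerate larger dimensions. Variable selection can be consistent when $\log d$ is small compared with $n$ \citep{CD}. A general $W$ can be estimated by inverse regression, under conditions on the design \citep{Li,KLV}. For a monotone single-index model with Gaussian design, \citet{SUI} estimate the link when $d$ is proportional to $n$. However, every such approach must stop at some dimension. When $d$ is much larger than $n$, even under a standard Gaussian design, no estimated direction is appreciably correlated with the rows of a general $W$ (Remark~\ref{rem:imp}). With an active design one avoids this difficulty by querying on a random subspace \citep{Wang}, but a passive design offers no such choice.

We prove that $f$ can nevertheless be minimized, with a number of observations that does not depend on $d$ at all, and we find the exact rates. Our assumptions, given in Section~\ref{sec:method}, concern only $g$, the noise and the $r$-dimensional distribution of $Wx_1$. In short, $g$ has a well separated nondegenerate global minimum, and at $z^*$ the link has smoothness $\beta$ and $Wx_1$ has a positive density of smoothness $\beta-2$. For a known noise distribution, the quadratic risks are as follows.
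\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{l|c|c}
noise & minimizer ($\beta\ge2$) & minimum ($\beta>2$)\\\hline
ordinary smooth of order $\gamma>1$ & $n^{-\frac{2(\beta-1)}{2\beta+2r+4\gamma-4}}$ & $n^{-\frac{2\beta}{2\beta+2r+4\gamma-6}}$\\
Gaussian & $(\log n)^{-3(\beta-1)/2}$ & $(\log n)^{-3\beta/2}$
\end{tabular}
\end{center}
For Laplace noise, where $\gamma=2$, these are the rates \eqref{classical} with $d$ replaced by $2r+4$ and by $2r+2$, however large $d$ is. For Laplace, symmetric gamma and Gaussian noise we give matching lower bounds for every $d\ge n+r$, the matrix $W$ and the design being unknown. Under global regularity conditions and for $\beta>r+5$, the polynomial rate for the minimizer is also attained by an explicit estimator that only requires $\beta$.

Our estimators of a minimizer have the form $\hat x=\sum_jw_jx_j$, where the weights sum to one and depend only on the responses. Then $W\hat x=\sum_jw_jWx_j$, so that the inactive directions never enter the error. Averages of this form have a long history. Weights proportional to $e^{-ty_j}$ come from \citet{Pincus}. \citet{Pait} proposed complex exponents, with stationary phase as a motivation, and \citet{Nik} related extrema to stationary phases of characteristic functions. \citet{KL} used inverse regression for offline optimization. We also borrow deconvolution kernels \citep{Stef,FT}, the cancellation of an unknown noise in a ratio of characteristic functions \citep[see][]{Sch}, and the localization of a singularity by a zero crossing \citep{GTZ}. Estimating $f^*$ from the responses is a problem of endpoint estimation under additive noise. For Gaussian noise, \citet{GT} and \citet{BKY} obtained errors of about $(\log n)^{-1/2}$ in that problem. Finally, \citet{KV} showed that some functionals of a linear model can be estimated before the model can be learned. To our knowledge, the risk bounds uniform in $d$ and the matching lower bounds given here are new.

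Section~\ref{sec:method} presents the estimators and the assumptions, and Section~\ref{sec:results} states the results. They are proved in Section~\ref{sec:proofs} from the lemmas gathered in Section~\ref{sec:lemmas}.

\section{Description of the method}\label{sec:method}

Let $z_j=Wx_j$, let $(Z,\xi,Y)$ be a generic copy of $(z_j,\xi_j,y_j)$, and put $U=g(Z)$. The coordinates of $z$ are $z^{(1)},\dots,z^{(r)}$. We write $p$ for the density of $\xi$ and $\varphi(t)=\E e^{\ii t\xi}$. We fix $\beta\ge2$ and $\alpha,L>0$, and denote by $\ell$ the largest integer strictly smaller than $\beta$. Two kinds of noise are considered:
\begin{itemize}
\item[(P)] $p\le L$ and $|\varphi(t)|\ge L^{-1}(1+|t|)^{-\gamma}$ for all $t\in\R$, where $\gamma>1$;
\item[(G)] $\xi\sim\mathcal N(0,\sigma^2)$, where $\sigma>0$.
\end{itemize}

\subsection{Unknown noise distribution}

Since $\xi$ is independent of $Z$, the ratio $\E(Ze^{\ii tY})/\E e^{\ii tY}$ does not depend on the noise. If $z^*$ is the only critical point of $g$, the principle of stationary phase suggests that this ratio tends to $z^*$ as $t\to\infty$. We average its empirical version over a band of frequencies.

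Let $\widehat\Phi(t)=n^{-1}\sum_je^{\ii ty_j}$. A power of two $T\in[\log n,n]$ is called \emph{admissible} if
\[
n|\widehat\Phi(t)|^2\ge T^{\beta-2}\qquad\text{for all }t\in[T,2T].
\]
Let $\widehat T$ be the largest admissible value. Let $\omega$ be the linear combination of $1,s^{-1},\dots,s^{-\ell}$ such that $\int_1^2\omega(s)s^{-k}ds=\one_{k=0}$ for $0\le k\le\ell$. We define
\begin{equation}\label{blind}
\hat x=\re\int_1^2\omega(s)\,\frac{\sum_{j=1}^nx_j\,e^{\ii s\widehat Ty_j}}{\sum_{j=1}^ne^{\ii s\widehat Ty_j}}\,ds,
\end{equation}
and $\hat x=n^{-1}\sum_jx_j$ if no value is admissible. The only parameter of this estimator is $\beta$.

\subsection{Known noise distribution}

When the noise distribution is known, we can localize on the event that $U$ is close to $f^*$, and smoothness is then needed at $z^*$ only. Let $m=(\ell+1)^2+r$. We use a kernel $K$ and its deconvolved version $\widetilde K_h$, given by
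\begin{align*}
\text{(P)}\quad&K(u)=e^{-u^2},&&\widetilde K_h(y)=\frac{h^2}{2\sqrt\pi}\int_\R\frac{e^{\ii ty-h^4t^2/4}}{\varphi(t)}\,dt,\\
\text{(G)}\quad&K(u)=\Big(\frac{\sin\sqrt u}{\sqrt u}\Big)^{2m},&&\widetilde K_h(y)=\E K\Big(\frac{y+\ii\xi}{h^2}\Big).
\end{align*}
In both cases $K$ is entire and nonnegative on $\R$, and $\widetilde K_h$ is real. For $\iota\in\{0,1\}$ let
\begin{equation}\label{bandwidth}
h_\iota=n^{-1/(2\beta+2r+4\gamma-6+2\iota)}\ \text{ in case (P)},\qquad h_\iota=C_2(\log n)^{-3/4}\ \text{ in case (G)}.
\end{equation}
We take $h=h_0$ to estimate the minimum and $h=h_1$ to estimate a minimizer. The constants $C_2$, $c_0$, $A$ and $\varepsilon$ of this subsection depend only on $r,\beta,\alpha,L$ and on $\gamma$ or $\sigma$. They are fixed in Section~\ref{sec:proofmin}.

Let $(a_l)$ and $(b_l)$, $1\le l\le\ell+2$, solve the Vandermonde systems
\begin{equation}\label{rich}
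\sum_la_ll^{2k}=\one_{k=0},\qquad\sum_lb_ll^{2k}=\one_{k=-1},\qquad-1\le k\le\ell.
\end{equation}
For $\beta=2$ we take $a_l=\one_{l=1}$ instead. With $n_1=\lfloor(n-1)/2\rfloor$, put
\[
\widehat F_h(\theta)=\frac1{n_1h^r}\sum_{j=1}^{n_1}\widetilde K_h(y_j-\theta),\qquad\widehat S(\theta)=\sum_lb_l\widehat F_{lh}(\theta).
\]

\emph{Estimation of the minimum.} Let $\bar h=\varepsilon h$. Let $\theta_0$ be the smallest point of the grid $\bar h^2\mathbb Z\cap[-L-1,L]$ at which $\widehat F_{\bar h}\ge c_0$, and $\theta_0=0$ if there is none. If $\beta=2$, put $\hat\theta=\theta_0$. If $\beta>2$, let $\hat\theta$ be the smallest minimizer of $|\widehat S|$ on $[\theta_0,\theta_0+A\bar h^2]$. The estimator $\widehat{f^*}$ is $\hat\theta$ computed with $h=h_0$.

\emph{Estimation of a minimizer.} Compute $\hat\theta$ with $h=h_1$, and put
\begin{equation}\label{known}
w(y)=\sum_l\frac{a_l}{(lh)^r}\widetilde K_{lh}(y-\hat\theta),\qquad\bar w=\frac1{n_1}\sum_{j=n_1+1}^{2n_1}w(y_j),\qquad\tilde x=\frac1{n_1\bar w}\sum_{j=n_1+1}^{2n_1}w(y_j)x_j,
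\end{equation}
except that $\tilde x=x_n$ if $\bar w<c_0/2$.

The weights in \eqref{blind} and \eqref{known} are computed without reading the design. Forming the average then takes $O(nd)$ operations. We analyse these estimators under the following assumptions.

\begin{itemize}
\item[\bf(A1)] \textbf{Minimizer.} The function $g$ reaches its minimum $f^*\in[-L,L]$ at $z^*$, and $g(z^*+v)-f^*\ge\alpha\min(\|v\|^2,1)$ for all $v\in\R^r$.
\item[\bf(A2)] \textbf{Regularity at the minimizer.} There is a polynomial $P$ of degree at most $\ell$, with coefficients bounded by $L$, such that $|g(z^*+v)-f^*-P(v)|\le L\|v\|^\beta$ for $\|v\|\le1$.
\item[\bf(A3)] \textbf{Design.} We have $\E\|Z-z^*\|^2\le L$. On the unit ball centered at $z^*$, the vector $Z$ has a density $q\ge\alpha$, and $|q(z^*+v)-Q(v)|\le L\|v\|^{\beta-2}$ for a polynomial $Q$ of degree at most $\ell-2$ with coefficients bounded by $L$. For $\beta=2$ this means $\alpha\le q\le L$.
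\item[\bf(A4)] \textbf{Noise.} The errors are i.i.d., independent of the design, and satisfy (P) or (G).
\end{itemize}
The next assumption is used only for the estimator \eqref{blind}.
\begin{itemize}
\item[\bf(A5)] \textbf{Global regularity.} The function $g$ is of class $C^\ell$ on $\R^r$. Its partial derivatives of orders $2,\dots,\ell$ are bounded by $L$, and those of order $\ell$ are $(\beta-\ell)$-H\"older with constant $L$. For all $v$, $\|\nabla g(z^*+v)\|\ge\alpha\min(\|v\|,1)$. The vector $Z$ has a density $q$ of class $C^{\ell-1}$ on $\R^r$, whose partial derivatives of orders $0,\dots,\ell-1$ are bounded by $L(1+\|z-z^*\|)^{-r-5}$.
\end{itemize}
The last one is used only for the lower bounds in case (P).
\begin{itemize}
\item[\bf(A6)] \textbf{Exact order of the noise.} For some $\eta>0$ we have $\E e^{\eta|\xi|}<\infty$, $p(y)\ge L^{-1}e^{-2\eta|y|}$ for all $y$, and $|\E e^{t\xi}|\le L(1+|t|)^{-\gamma}$ for all complex $t$ with $|\re t|=\eta$.
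\end{itemize}
The growth conditions in (A1) and (A5) hold if $g$ is $2\alpha$-strongly convex, but convexity is not required. The symmetric gamma distributions, for which $\varphi(t)=(1+t^2)^{-\gamma/2}$ with $\gamma>1$, satisfy (P) and (A6) with $\eta=3/4$ and $L$ large. The case $\gamma=2$ is the Laplace distribution.

\section{Theoretical results}\label{sec:results}

Throughout, the observations follow \eqref{model} and \eqref{ridge}. The positive constants $c$, $C$, $n_0$ and those implied by $O(\cdot)$ depend only on $r,\beta,\alpha,L$ and the noise parameters $\gamma,\sigma,\eta$. They do not depend on $d$, on $W$, or on the distribution of $x_1$ given $Wx_1$.

\begin{theorem}\label{thm:blind}\textbf{Minimizer, unknown noise distribution.}
Assume (A1)--(A5) with noise of type (P), $\E|\xi|\le L$ and $\beta>r+5$. For all $n\ge n_0$ and all $d\ge r$, the estimator \eqref{blind} satisfies
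\[
\E\|W\hat x-z^*\|^2\le C\,n^{-\frac{2(\beta-1)}{2\beta+2r+4\gamma-4}}.
\]
\end{theorem}

Since the Hessian of $g$ is bounded under (A5), the same bound holds for $\E f(\hat x)-f^*$. The estimator adapts to $r$ and $\gamma$ without any logarithmic loss. When the noise distribution is known, we can drop (A5) and the restriction on $\beta$, and we can also treat Gaussian noise.

\begin{theorem}\label{thm:known}\textbf{Minimizer, known noise distribution.}
Assume (A1)--(A4) with $\beta\ge2$, and let $h_1$ be given by \eqref{bandwidth}. For all $n\ge n_0$ and all $d\ge r$, the estimator \eqref{known} satisfies
\[
\E\|W\tilde x-z^*\|^2\le Ch_1^{2(\beta-1)}.
\]
\end{theorem}

\begin{theorem}\label{thm:min}\textbf{Minimum, known noise distribution.}
Assume (A1)--(A4) with $\beta>2$, and let $h_0$ be given by \eqref{bandwidth}. For all $n\ge n_0$ and all $d\ge r$,
\[
\E(\widehat{f^*}-f^*)^2\le Ch_0^{2\beta}.
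\]
\end{theorem}

The next theorem shows that in high dimension no use of the design points improves these rates. Let $\mathcal G$ be the set of links for which (A1)--(A3) hold when $Z\sim\mathcal N(0,I_r)$. In case (P) we further restrict $\mathcal G$ to strongly convex links for which (A5) holds.

\begin{theorem}\label{thm:lower}\textbf{Lower bounds.}
Let $\beta\ge2$, and let $\alpha$ be small enough and $L$ large enough in terms of $r$ and $\beta$. Fix a known noise distribution which satisfies either (G), or (P) and (A6). For $n\ge n_0$,
\begin{equation}\label{lower}
\inf_{\check x}\sup\E\|W\check x-z^*\|^2\ge ch_1^{2(\beta-1)},\qquad\inf_{\check f}\sup\E(\check f-f^*)^2\ge ch_0^{2\beta}.
\end{equation}
The infima are over all estimators. The suprema are over $g\in\mathcal G$ and over any one of the following families.
\begin{itemize}
\item[(i)] All $W$ and all designs $\mathcal N(0,W^\top W+\kappa^2(I_d-W^\top W))$ with $\kappa\ge1$, for any $d\ge n+r$.
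\item[(ii)] All $W$, with the design $\mathcal N(0,I_d)$, for $d$ large enough in terms of $n$.
\item[(iii)] All $W$ which select $r$ coordinates, with the design $\mathcal N(0,I_d)$, for $d$ large enough in terms of $n$. For this family the first inequality is asserted only in case (G) with $r\ge2$.
\end{itemize}
\end{theorem}

Thus the rates of Theorems~\ref{thm:blind}--\ref{thm:min} are minimax for these noise distributions as soon as $d\ge n+r$. Part (iii) shows that the two Gaussian rates are also the best possible uniformly in $d$ when $f$ has $r\ge2$ active variables, which is the structure studied by \citet{AGL}.

\begin{remark}\label{rem:imp}
The upper bounds cover situations where dimension reduction is impossible. Let the design be $\mathcal N(0,I_d)$ with $d>n$, let $g$ be known and let $W$ be uniformly distributed. Let $\Pi$ be the projector on the span of the $x_j$. Since $W$ is independent of the design, its expected squared Frobenius norm on this span is $rn/d$. Moreover its posterior distribution is invariant under the orthogonal transformations of $\ker\Pi$. Hence every unit vector $\hat u$ computed from the data satisfies $\E\|W\hat u\|^2\le rn/d+r/(d-n)$. There is no contradiction, because our estimators may have a large component in $\ker W$, which does not change the value of $f$.
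\end{remark}

\begin{remark}
We do not constrain the estimators to a given compact set. If $W$ selects coordinates and a minimizer lies in a known box, projecting on this box does not increase the error. Note also that (A1) concerns the global minimum of $g$, whereas \citet{AGL} minimize over a compact set. For fixed $d$ and Gaussian noise their rates are much faster than ours. We make no optimality claim for $d<n+r$.
\end{remark}

\section{Proofs}\label{sec:proofs}

In all the proofs, $n$ is assumed to be larger than a suitable constant $n_0$.

\subsection{Proof of Theorem \ref{thm:blind}}

Let $\Phi(t)=\E e^{\ii tY}=\varphi(t)\E e^{\ii tU}$. By (P) and Lemma~\ref{lem:phase},
\begin{equation}\label{Philow}
|\Phi(t)|\ge ct^{-\gamma-r/2},\qquad t\ge t_0.
\end{equation}

We first locate $\widehat T$. By (A3) and (A5), $\E|Y|\le C$. Hence $\widehat\Phi-\Phi$ is $n^4$-Lipschitz with probability at least $1-Cn^{-4}$. Hoeffding's inequality on a grid of mesh $n^{-5}$ then shows that, for $C$ large enough, the event
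\[
\mathcal B=\Big\{\sup_{0\le t\le2n}\sqrt n\,|\widehat\Phi(t)-\Phi(t)|\le C\sqrt{\log n}\Big\}
\]
has probability at least $1-Cn^{-4}$. For $T\ge\log n$, the bound in this event is at most $\frac12T^{(\beta-2)/2}$.

Let $T_n$ be the largest power of two such that $T_n^{\beta+r+2\gamma-2}\le c_1n$. If $c_1$ is small enough, \eqref{Philow} gives $\sqrt n|\Phi|\ge2T_n^{(\beta-2)/2}$ on $[T_n,2T_n]$. Therefore, on $\mathcal B$, the value $T_n$ is admissible and $\widehat T$ belongs to the deterministic set
\[
\mathcal A=\big\{T=2^k\ge T_n:\ \sqrt n|\Phi|\ge\tfrac12T^{(\beta-2)/2}\text{ on }[T,2T]\big\}.
\]

Fix $T\in\mathcal A$, and let $\rho$ be the function of Lemma~\ref{lem:phase}, which is bounded on $[t_0,\infty)$. The average
\[
\Delta(t)=\frac1n\sum_j(z_j-z^*-\rho(t))e^{\ii ty_j}
\]
is centered, because $\xi$ is independent of $Z$. If $T$ is admissible and $t\in[T,2T]$, then
\begin{equation}\label{decomp}
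\frac{\sum_jz_je^{\ii ty_j}}{\sum_je^{\ii ty_j}}-z^*=\rho(t)+\frac{\Delta(t)}{\Phi(t)}+\frac{\Delta(t)(\Phi(t)-\widehat\Phi(t))}{\Phi(t)\widehat\Phi(t)}.
\end{equation}
We put $t=sT$ and integrate each term against $\omega(s)$.

By Lemma~\ref{lem:phase} and the definition of $\omega$, the first term gives $O(T^{-(\beta-1)/2})$.

The second term gives the centered average $n^{-1}\sum_j\Psi(z_j,y_j)$, where
\[
\Psi(z,y)=\frac1T\int_T^{2T}\omega(t/T)\,\frac{z-z^*-\rho(t)}{\Phi(t)}\,e^{\ii ty}\,dt.
\]
By Plancherel's identity and the definition of $\mathcal A$,
\[
\int\|\Psi(z,y)\|^2dy\le C(1+\|z-z^*\|^2)\,nT^{1-\beta}.
\]
The density of $Y$ given $Z$ is bounded by $L$, so the second moment of this average is at most $CT^{1-\beta}$.

When $T$ is admissible, the norm of the third term is at most $2nT^{2-\beta}\|\Delta(t)\|\,|\widehat\Phi(t)-\Phi(t)|$. Since $\E\|Z-z^*\|^4\le C$ by (A5), both $\Delta(t)$ and $\widehat\Phi(t)-\Phi(t)$ have fourth moments at most $Cn^{-2}$. By the Cauchy--Schwarz inequality, this term contributes a second moment at most $CT^{4-2\beta}\le CT^{1-\beta}$.

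Since $\int_1^2\omega=1$, on $\{\widehat T=T\}$ the vector $W\hat x-z^*$ is the real part of the integral of \eqref{decomp}. Summing over $T\in\mathcal A$, we get
\[
\E\big(\|W\hat x-z^*\|^2\one_{\mathcal B}\big)\le C\sum_{T\in\mathcal A}T^{1-\beta}\le CT_n^{1-\beta},
\]
which is the announced rate. Finally, $|\widehat\Phi|\ge n^{-1/2}$ on an admissible band, so we always have $\|W\hat x-z^*\|\le Cn^{-1/2}\sum_j\|z_j-z^*\|$. The event $\mathcal B^c$ thus contributes at most $Cn\Prob(\mathcal B^c)^{1/2}\le C/n$. \qed

\subsection{Proof of Theorem \ref{thm:min}}\label{sec:proofmin}

We study $\hat\theta$ for $h=h_\iota$ whenever $\beta-2+\iota>0$, since the case $\iota=1$ is needed in the next subsection. Let $F_h$, $c_0$, $C_1$, $c_*$ and $\nu$ be as in Lemma~\ref{lem:exp}, and let $V$ be as in Lemma~\ref{lem:dec}. We take $A=2C_1/c_0$, and then $\varepsilon\le1$ such that $A\varepsilon^2\le1$ is a small enough constant. In case (G) we finally take $C_2$ so large that $V(\varepsilon h)\le n^{1/4}$. By \eqref{bandwidth},
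\begin{equation}\label{sn}
s_n:=\frac{V(h)}{nh^{2r}}\le Ch^{2(\beta-2+\iota)}.
\end{equation}

Apply Lemma~\ref{lem:dec} conditionally on $Z$. For $\theta\le L+1$, it shows that $\widehat F_{\bar h}(\theta)$, $\widehat F_{lh}(\theta)$ and $h^2\widehat F'_{lh}(\theta)$ are unbiased for the corresponding values of $F$ and $h^2F'$. The last two have variances at most $Cs_n$.

Let $\mathcal E$ be the event that $|\widehat F_{\bar h}-F_{\bar h}|<c_0/2$ at each of the $O(h^{-2})$ points of the grid. In case (P), the summands of $\widehat F_{\bar h}$ are bounded by $Ch^{-r-2\gamma}$ and have variances at most $Ch^{2-4\gamma-2r}$. Since $r+2\gamma\ge2$, Bernstein's inequality gives $\Prob(\mathcal E^c)\le Ch^{-2}e^{-c/s_n}$, which decreases faster than any power of $n$. In case (G), Chebyshev's inequality gives $\Prob(\mathcal E^c)\le Ch^{-2-2r}n^{-3/4}$. In both cases,
\begin{equation}\label{bad}
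(1+ns_n)\,\Prob(\mathcal E^c)\le Ch^{2\beta}.
\end{equation}

By Lemma~\ref{lem:exp}(i), we have $F_{\bar h}\le c_0/2$ on $(-\infty,f^*-A\bar h^2]$ and $F_{\bar h}\ge2c_0$ on $[f^*-\bar h^2,f^*]$. The latter interval contains a grid point. Hence, on $\mathcal E$,
\[
f^*\in[\theta_0,\theta_0+A\bar h^2]\subset\mathcal I:=[f^*-A\varepsilon^2h^2,\ f^*+A\varepsilon^2h^2].
\]
We claim that
\begin{equation}\label{theta}
\E\big((\hat\theta-f^*)^2\one_{\mathcal E}\big)\le Ch^{2\beta}.
\end{equation}
For $\beta=2$ this follows from $\hat\theta\in\mathcal I$. For $\beta>2$, let $S=\sum_lb_lF_{lh}$. Lemma~\ref{lem:exp} and \eqref{rich} give
\[
S(f^*)=O(h^{\beta-2}),\qquad h^2S'(\theta)=c_*+O(h^\nu+A\varepsilon^2)\ge c_*/2\quad\text{for }\theta\in\mathcal I.
\]
On $\mathcal E$ we have $|\widehat S(\hat\theta)|\le|\widehat S(f^*)|$, and therefore
\[
\frac{c_*}{2h^2}|\hat\theta-f^*|\le|S(\hat\theta)-S(f^*)|\le2|S(f^*)|+2\sup_{\mathcal I}|\widehat S-S|.
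\]
The supremum is at most $|\widehat S(f^*)-S(f^*)|+\int_{\mathcal I}|\widehat S'-S'|$, whose second moment is at most $Cs_n$. With \eqref{sn}, this proves \eqref{theta}. Since $|\hat\theta-f^*|\le2L+1$, the theorem follows from \eqref{bad} and \eqref{theta} with $\iota=0$. \qed

\subsection{Proof of Theorem \ref{thm:known}}

We keep the previous notation with $\iota=1$, and denote by $\E_1$ the expectation given the first $n_1$ observations. Let $\bar\mu$ be the average of $w(y_j)(z_j-z^*)$ over $n_1<j\le2n_1$. By \eqref{known},
\begin{equation}\label{split}
\|W\tilde x-z^*\|^2\le4c_0^{-2}\|\bar\mu\|^2+\|z_n-z^*\|^2\one_{\bar w<c_0/2},
\end{equation}
where $z_n$ is independent of the first $2n_1$ observations. Lemma~\ref{lem:dec} and (A3) give
\begin{equation}\label{second}
\E_1\big[w(Y)^2(1+\|Z-z^*\|^2)\big]\le Cns_n.
\end{equation}
By \eqref{bad}, the event $\mathcal E^c$ therefore contributes at most $Ch^{2\beta}$ to the risk.

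Suppose now that $\mathcal E$ holds, so that $\hat\theta\in\mathcal I$. For $\beta>2$, Lemma~\ref{lem:exp} and \eqref{rich} give
\begin{align*}
\E_1\bar w&=\sum_la_lF_{lh}(\hat\theta)=u_0+O(h^\nu+A\varepsilon^2)\ge c_0,\\
\|\E_1\bar\mu\|&=\Big\|\sum_la_lH_{lh}(\hat\theta)\Big\|\le Ch^{\beta-1}+Ch^{-1}|\hat\theta-f^*|.
\end{align*}
For $\beta=2$, the two final inequalities follow directly from Lemma~\ref{lem:exp}(i). By \eqref{second}, the conditional variances of $\bar w$ and $\bar\mu$ are at most $Cs_n$. Chebyshev's inequality and \eqref{split} then yield
\[
\E_1\|W\tilde x-z^*\|^2\le C\big(h^{2\beta-2}+h^{-2}(\hat\theta-f^*)^2+s_n\big).
\]
We conclude by \eqref{sn} and \eqref{theta}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\bX$ be the $n\times d$ design matrix, $\bZ=\bX W^\top$ and $\by=(y_1,\dots,y_n)$. We fix $n$ and bound each supremum from below by a Bayes risk.

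\emph{Families (i) and (ii).} We draw $W$ uniformly, and let $\kappa\to\infty$ in (i) and $d\to\infty$ in (ii). The distribution of $(\bZ,\by)$ stays fixed in these limits.

For the minimum, take the two links of Lemma~\ref{lem:links}(b). By Lemma~\ref{lem:design}, the total variation distance between the two distributions of $(\bX,\by)$ is at most $1/2+o(1)$. Le Cam's two-point inequality gives the second bound in \eqref{lower}.

For the minimizer, the loss depends on $W$, and we argue directly with a single known link, that of Lemma~\ref{lem:links}(a). Let $\delta=z^{*(1)}\ne0$. Any estimator can be written $\check x=\bX^\top a+x_\perp$ with $\bX x_\perp=0$, so that $W\check x=\bZ^\top a+Wx_\perp$. Given $\bX$, the likelihood depends on $W$ only through $\bZ$. The posterior distribution is thus invariant under the map $W\mapsto W(2\Pi-I_d)$, where $\Pi$ projects on the row space of $\bX$. This map preserves $\bZ$ and changes the sign of $Wx_\perp$. Consequently,
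\begin{equation}\label{bayes}
\E\|W\check x-z^*\|^2\ge\E\|\bZ^\top a-z^*\|^2\ge\E\mathcal R(\pi_{\bX,\by}),
\end{equation}
where $\pi_{\bX,\by}$ is the distribution of the first column of $\bZ$ given $(\bX,\by)$, and
\[
\mathcal R(\pi)=\inf_{a\in\R^n}\int(a^\top u-\delta)^2\,\pi(du).
\]

Let $\pi_\by$ be the distribution of this column given $\by$ only. It is a product of densities, with means $\mu_j$ and variances $v_j>0$, say. Hence
\[
\mathcal R(\pi_\by)=\inf_a\Big\{(a^\top\mu-\delta)^2+\sum_ja_j^2v_j\Big\}=\frac{\delta^2}{1+\sum_j\mu_j^2/v_j}.
\]
With the notation of Lemma~\ref{lem:links}, the ratio $\varrho_j=\mu_j^2/(\mu_j^2+v_j)$ has expectation $\int M_g^2/N_g\le1/(4n)$. So $\sum_j\varrho_j\le1/2$ with probability at least $1/2$. In that case $\sum_j\mu_j^2/v_j\le1$ and $\mathcal R(\pi_\by)\ge\delta^2/2$.

It remains to pass from $\pi_\by$ to $\pi_{\bX,\by}$. The functional $\mathcal R$ is lower semicontinuous in total variation at any $\pi$ which has a density. Indeed, let $\pi_k\to\pi$ and let $a_k$ be near minimizers for $\pi_k$. Along a subsequence, either $a_k\to a$, or $\|a_k\|\to\infty$ and $a_k/\|a_k\|$ converges. For every $B>0$, the integral $\int\min\{B,(a_k^\top u-\delta)^2\}\pi_k(du)$ tends to $\int\min\{B,(a^\top u-\delta)^2\}\pi(du)$ in the first case and to $B$ in the second. Letting $B\to\infty$ proves the semicontinuity.

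Thus, with probability at least $1/2$, the measure $\pi_\by$ is at a positive distance from the set $\{\mathcal R<\delta^2/3\}$. By Lemma~\ref{lem:design}, $\E\,\TV(\pi_{\bX,\by},\pi_\by)\to0$, while the distribution of $\by$ is fixed. The lower limit of the right-hand side of \eqref{bayes} is therefore at least $\delta^2/6$. This proves the first bound in \eqref{lower}.

\emph{Family (iii).} For the minimum, let the active set be uniform among $k=\lfloor d/r\rfloor$ disjoint blocks, with selection matrices $W_1,\dots,W_k$. The density of $(\bX,\by)$ with respect to the product of its two marginals is
\[
\frac1k\sum_{b=1}^k\prod_{j=1}^n\frac{p(y_j-g(W_bx_j))}{p_g(y_j)},
\]
where $p_g$ is the density of $Y$. Under the product measure and given $\by$, the $k$ terms are i.i.d. with mean one. Their average thus tends to $1$ in $L^1$ as $d\to\infty$, and we conclude as above with Lemma~\ref{lem:links}(b).

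For the minimizer, let the active set be $\{1,\dots,r-1,b\}$, with $b$ uniform on $\{r,\dots,d\}$. We apply the same argument conditionally on $\by$ and on the first $r-1$ columns of $\bX$. It shows that, up to $o(1)$ in total variation, the other columns are independent standard Gaussian vectors. The two links of Lemma~\ref{lem:links}(c) thus give distributions of $(\bX,\by)$ at distance at most $1/2+o(1)$. Since $\|W\check x-z^*\|\ge|\check x^{(1)}-z^{*(1)}|$, Le Cam's inequality ends the proof. \qed

\section{Technical lemmas}\label{sec:lemmas}

\begin{lemma}\label{lem:phase}
Assume (A1)--(A3) and (A5) with $\beta>r+5$. There are a constant $t_0$ and vectors $\rho_k\in\mathbb C^r$, bounded by a constant, such that for $t\ge t_0$
\[
|\E e^{\ii tU}|\ge ct^{-r/2},\qquad\rho(t):=\frac{\E[(Z-z^*)e^{\ii tU}]}{\E e^{\ii tU}}=\sum_{k=1}^\ell\rho_kt^{-k}+O(t^{-(\beta-1)/2}).
\]
\end{lemma}

\begin{proof}
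We may take $z^*=0$ and $f^*=0$. Then $P$ and $Q$ are Taylor polynomials of $g$ and $q$, and by (A1) the lowest part of $P$ is a quadratic form $P_2(z)\ge\alpha\|z\|^2$. Put $g_\lambda=P+\lambda(g-P)$ for $\lambda\in[0,1]$. On a small ball around $0$, of constant radius, $\|\nabla g_\lambda(z)\|\ge\alpha\|z\|$. Let $\zeta$ be a smooth cutoff supported in this ball and equal to $1$ near $0$. Let $N=\ell-1$, and note that $2N\ge2\beta-4>\beta+r+1$.

We begin with a general bound. Let $0\le b\le\beta+1$, and let $J$ be supported in the ball, with derivatives of each order $k\le N$ bounded by $C\|z\|^{b-k}$. Then, for $t\ge1$,
\begin{equation}\label{ibp}
\Big|\int Je^{\ii tg_\lambda}\Big|\le Ct^{-(b+r)/2}.
\end{equation}
Indeed, the part $J(z)\zeta(\sqrt tz)$ satisfies this bound by absolute integration. On the remaining part we integrate by parts $N$ times along the field $\nabla g_\lambda/\|\nabla g_\lambda\|^2$, whose derivatives of order $k\le N$ are $O(\|z\|^{-1-k})$. This gives the bound $Ct^{-N}\int_{\|z\|\ge c/\sqrt t}\|z\|^{b-2N}dz$, and \eqref{ibp} follows since $2N>b+r$.

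Let $\chi(z)$ be either $1$ or a coordinate of $z$, and let $\iota\in\{0,1\}$ be its degree. We have
\begin{multline*}
\int\chi qe^{\ii tg}-\int\chi\zeta Qe^{\ii tP}\\
=\int\chi(1-\zeta)qe^{\ii tg}+\int\chi\zeta(q-Q)e^{\ii tg}+\ii t\int_0^1\!\!\int\chi\zeta Q\,(g-P)e^{\ii tg_\lambda}\,dz\,d\lambda.
\end{multline*}
By (A5), the field $\nabla g/\|\nabla g\|^2$ has bounded derivatives up to order $N$ on the support of $1-\zeta$. So $N$ integrations by parts show that the first term on the right is $O(t^{-N})$. For the other two terms we use \eqref{ibp} with $b=\beta-2+\iota$ and $b=\beta+\iota$. The right-hand side is therefore $O(t^{-(r+\beta-2+\iota)/2})$.

For the polynomial phase we use the stationary phase theorem \citep[Theorem 7.7.5]{Hor}. Let $J$ be smooth and compactly supported, and let $0$ be the only critical point of $P$ on its support, this point being nondegenerate with $P(0)=0$. The theorem states that $t^{r/2}\int Je^{\ii tP}$ has an expansion to any order in powers of $1/t$, whose constant term has modulus $(2\pi)^{r/2}|\det\nabla^2P(0)|^{-1/2}|J(0)|$. The coefficients and remainders are uniformly bounded when the derivatives of $J$ and $P$ and the ratio $\|z\|/\|\nabla P(z)\|$ are. With $J=\chi\zeta Q$, we obtain
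\[
t^{r/2}\int\chi qe^{\ii tg}=\sum_{k=\iota}^\ell c_{k,\chi}t^{-k}+O(t^{-(\beta-2+\iota)/2}),
\]
where the constant term has modulus at least $c$ if $\chi=1$. Dividing the expansions with $\iota=1$ by the one with $\iota=0$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:exp}
Assume (A1)--(A3). For $0<h\le1$ put
\[
F_h(\theta)=h^{-r}\,\E K\Big(\frac{U-\theta}{h^2}\Big),\qquad H_h(\theta)=h^{-r}\,\E\Big[(Z-z^*)K\Big(\frac{U-\theta}{h^2}\Big)\Big].
\]
\begin{itemize}
\item[(i)] There are constants $c_0,C_1>0$ such that, whenever $\tau=(f^*-\theta)/h^2\ge-1$,
\[
F_h(\theta)\le\frac{C_1}{2+\tau},\qquad h^2|F_h'(\theta)|+h^4|F_h''(\theta)|\le C,\qquad\|H_h(\theta)\|+h^2\|H_h'(\theta)\|\le Ch,
\]
and $F_h(\theta)\ge2c_0$ if moreover $\tau\le1$.
\item[(ii)] Let $\beta>2$ and $\nu=\min(\beta-2,1)$. There are bounded coefficients $u_k\in\R$, $u_k'\in\R^r$ and $c_*\in\R$, independent of $h$, with $u_0\ge2c_0$ and $c_*\ge c$, such that
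\begin{gather*}
F_h(f^*)=\sum_{k=0}^\ell u_kh^{2k}+O(h^{\beta-2}),\qquad H_h(f^*)=\sum_{k=1}^\ell u'_kh^{2k}+O(h^{\beta-1}),\\
h^2F_h'(f^*)=c_*+O(h^\nu).
\end{gather*}
\end{itemize}
\end{lemma}

\begin{proof}
Both kernels are positive on $[-1,2]$, and $|K^{(k)}(u)|\le C(2+u)^{-m}$ for $u\ge-1$ and $k\le\ell+2$. By (A1) and (A2), $P$ has no term of degree less than two. Write $Z=z^*+hv$ and $G(v)=h^{-2}(g(z^*+hv)-f^*)$. Then $\alpha\|v\|^2\le G(v)\le C\|v\|^2$ for $\|v\|\le1/h$, and $G(v)\ge\alpha h^{-2}$ elsewhere.

(i) We have $|K^{(k)}(\tau+G)|\le C(2+\tau)^{-1}(1+G)^{1-m}$. We integrate this bound, using $q\le C$ on $\{\|v\|\le1/h\}$ and $\E\|Z-z^*\|\le C$ on the complement. This gives all the upper bounds. For the lower bound, we restrict the integral to a ball of constant radius on which $G\le1$, and use $q\ge\alpha$.

(ii) The region $\|v\|>1/h$ contributes $O(h^{2m-r})$, which is negligible. Let $P_k$ be the homogeneous part of degree $k$ of $P$, so that $P_2(v)\ge\alpha\|v\|^2$. For $\|v\|\le1/h$,
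\[
G(v)-P_2(v)=\sum_{k=3}^\ell h^{k-2}P_k(v)+O(h^{\beta-2}\|v\|^\beta)=O\big(h^\nu(1+\|v\|)^\beta\big).
\]
Let $K_*$ be $K$ or $K'$. We expand $K_*(G(v))$ around $P_2(v)$, with a remainder of order $\ell-1$. The segment between $P_2(v)$ and $G(v)$ lies above $\alpha\|v\|^2$, and $\nu(\ell-1)\ge\beta-2$. Multiplying by the expansion of $q$ in (A3), we get
\[
K_*(G(v))\,q(z^*+hv)=\sum_{0\le k<\beta-2}h^kA_k(v)+O\big(h^{\beta-2}(1+\|v\|)^{\beta\ell-2m}\big),
\]
where $A_0=Q(0)K_*(P_2)$ and $|A_k(v)|\le C(1+\|v\|)^{\beta\ell-2m}$. The expressions $h^{k-2}P_k(v)$ and $Q(hv)$ are unchanged when $(h,v)$ is replaced by $(-h,-v)$. Hence $A_k(-v)=(-1)^kA_k(v)$.

We integrate against $1$ and against $hv$. By the choice of $m$, extending the integrals of the $A_k$ to $\R^r$ costs $O(h^\beta)$. By parity, only even powers of $h$ remain. This gives the three expansions, with $u_0=\lim_{h\to0}F_h(f^*)\ge2c_0$ and $c_*=-Q(0)\int K'(P_2(v))dv$.

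Since $Q(0)\ge\alpha$, the number $c_*$ is the product of a factor bounded below and of $-\int_0^\infty K'(u)u^{r/2-1}du$. By integration by parts, the latter equals $\frac12\int_0^\infty(1-K)u^{-3/2}du$ if $r=1$, equals $1$ if $r=2$, and equals $(r/2-1)\int_0^\infty Ku^{r/2-2}du$ if $r\ge3$. It is positive because $0\le K\le1$ on $[0,\infty)$.
\end{proof}

\begin{lemma}\label{lem:dec}
Let $V(h)=h^{2-4\gamma}$ in case (P), and $V(h)=\exp(C_0h^{-4/3})$ in case (G), where $C_0$ is a large enough constant. For $0<h\le1$ and $u\ge-2L-1$,
\begin{gather*}
\E\widetilde K_h(u+\xi)=K(u/h^2),\qquad h^2\,\E\widetilde K'_h(u+\xi)=K'(u/h^2),\\
\E\big[\widetilde K_h(u+\xi)^2+h^4\widetilde K_h'(u+\xi)^2\big]\le CV(h).
\end{gather*}
In case (P) we also have $\|\widetilde K_h\|_\infty\le Ch^{-2\gamma}$.
\end{lemma}

\begin{proof}
In case (P), the identities follow from Fubini's theorem and Fourier inversion, and the uniform bound from the lower bound on $|\varphi|$. Since $p\le L$, Plancherel's identity bounds the second moments by
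\[
Ch^4\int(1+h^4t^2)e^{-h^4t^2/2}(1+|t|)^{2\gamma}dt\le Ch^{2-4\gamma}.
\]

In case (G), for complex $s$ we have $|\sin s/s|\le e^{|\im s|}$ and $|\im\sqrt s|^2\le(\re s)_-+|\im s|$. Together with Cauchy's estimate on unit circles, this gives
\[
|K(s)|+|K'(s)|\le C\exp\Big(2m\sqrt{(\re s)_-+|\im s|}\Big).
\]
Let $\xi'$ be an independent copy of $\xi$. The distribution of $\xi+\ii\xi'$ is rotation invariant, so the identities follow from the mean value property of entire functions. The second moments are at most $C\,\E\exp\big(4mh^{-1}\sqrt{2L+1+|\xi|+|\xi'|}\big)$. By Young's inequality, the exponent is at most $(\xi^2+\xi'^2)/(4\sigma^2)+C_0h^{-4/3}$, which concludes the proof.
\end{proof}

The last two lemmas serve for the lower bounds. Let $\phi$ be the density of $\mathcal N(0,I_r)$. For a link $g$, let $p_g(y)$, $M_g(y)$ and $N_g(y)$ be the integrals $\int(z^{(1)})^k\,p(y-g(z))\phi(z)dz$ for $k=0$, $1$ and $2$, respectively.

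\begin{lemma}\label{lem:links}
Under the assumptions of Theorem~\ref{thm:lower}, the following holds for $n\ge n_0$.
\begin{itemize}
\item[(a)] There is $g\in\mathcal G$ with $|z^{*(1)}|\ge ch_1^{\beta-1}$ and $\int M_g^2/N_g\le1/(4n)$.
\item[(b)] There are $g,\bar g\in\mathcal G$ whose minima differ by at least $ch_0^\beta$, with $\TV(p_g^{\otimes n},p_{\bar g}^{\otimes n})\le1/2$.
\item[(c)] In case (G) with $r\ge2$, there are two links in $\mathcal G$ whose values of $z^{*(1)}$ differ by at least $ch_1^{\beta-1}$, and for which the distributions of $(Z^{(1)},\dots,Z^{(r-1)},Y)$ are at total variation distance at most $1/(2n)$.
\end{itemize}
\end{lemma}

\begin{proof}
All our links are obtained by adding $\epsilon h^\beta B(z/h)$ to a smooth function. Here $\epsilon$ is a small constant, and the derivatives of $B$ up to order $\ell+1$ are bounded by a constant. The derivatives of this perturbation up to order $\max(\ell,2)$ are $O(\epsilon)$, and those of order $\ell$ have $(\beta-\ell)$-H\"older constants $O(\epsilon)$.

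\emph{Case (P).} For (a), take $\iota=1$ and $\chi(v)=v^{(1)}$. For (b), take $\iota=0$ and $\chi(v)=1$. Let $h=h_\iota$, $\tau=\epsilon h^{\beta-2}$ and $k=\lceil\gamma\rceil$. Let $\zeta_0$ and $\zeta_1$ be smooth, nonnegative, not identically zero and supported in the unit ball, with $\zeta_0=1$ and $\zeta_1=0$ on $\{\|v\|\le1/2\}$. Put
\[
G(v)=\|v\|^2+\chi(v)\Big(\tau\zeta_0(v)+\zeta_1(v)\sum_{j=1}^k\lambda_j\|v\|^{2j-2}\Big).
\]
We choose $\lambda\in\R^k$ so that
\begin{equation}\label{moments}
\int\chi(v)\big(G(v)^i-\|v\|^{2i}\big)\phi(hv)\,dv=0,\qquad i=1,\dots,k.
\end{equation}
To see that this is possible, regard the left-hand side as a smooth function of $(\lambda,\tau,h)$. It vanishes when $\lambda=0$ and $\tau=0$. Its Jacobian in $\lambda$ at the origin has entries $i\phi(0)\int\chi^2\zeta_1\|v\|^{2i+2j-4}dv$. Up to row factors this is a Gram matrix of linearly independent functions, so it is invertible. For small $\tau$ and $h$, the implicit function theorem gives a solution with $\|\lambda\|\le C\tau$.

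Thus $G=\|v\|^2+\tau B$, with $B$ as above and supported in the unit ball. Let $g(z)=h^2G(z/h)$ and $\bar g(z)=\|z\|^2$. For $\epsilon$ small, $\nabla^2g\succeq I_r$ and both links belong to $\mathcal G$. In (a) we have $z^{*(1)}=-\epsilon h^{\beta-1}/2$, and in (b) we have $\min g=\epsilon h^\beta$.

Let $D(y)=\int\chi(z)[p(y-g(z))-p(y-\bar g(z))]\phi(z)dz$. In (a), $D=M_g$ by symmetry, and in (b), $D=p_g-p_{\bar g}$. For $|\re t|=\eta$,
\[
\int e^{ty}D(y)dy=h^{r+\iota}\,\E(e^{t\xi})\,I(h^2t),\qquad I(s)=\int\chi(v)\big(e^{sG(v)}-e^{s\|v\|^2}\big)\phi(hv)\,dv.
\]
We can also write
\[
I(s)=s\tau\int_0^1\!\!\int\chi(v)B(v)\,e^{s(\|v\|^2+u\tau B(v))}\phi(hv)\,dv\,du.
\]
Hence $|I(s)|\le C\tau$ for $|s|\le2$. By \eqref{moments}, the entire function $I$ vanishes to order $k+1$ at $0$, so the Schwarz lemma gives $|I(s)|\le C\tau|s|^{k+1}$ on this disc.

For $|s|\ge2$ and $|\re s|\le1$ we use van der Corput's lemma \citep[Chapter VIII, \S1.2]{Stein}. It states that $|\int Je^{\ii b\psi}|\le C|b|^{-1/2}\int|J'|$ for real $b$, if $J$ is smooth and compactly supported on $\R$ and $\psi''\ge1$. Applied in the variable $v^{(1)}$ with $b=\im s$, it gives $|I(s)|\le C\tau|s|^{1/2}$.

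Since $1<\gamma\le k$, the function $|s|^{-2\gamma}|I(s)|^2$ has integral at most $C\tau^2$ on the lines $\re s=\pm\eta h^2$. By (A6) and Plancherel's identity applied to $D(y)e^{\pm\eta y}$,
\[
\int D(y)^2e^{2\eta|y|}dy\le C\tau^2h^{2r+2\iota+4\gamma-2}=\frac{C\epsilon^2}n.
\]
Moreover (A6) gives $\min(N_g(y),p_{\bar g}(y))\ge ce^{-2\eta|y|}$. So $\int M_g^2/N_g$ in (a), and the chi-square divergence of $p_g$ from $p_{\bar g}$ in (b), are at most $C\epsilon^2/n$. Taking $\epsilon$ small proves (a) and (b).

\emph{Case (G).} Let $R=(\log n)^{1/4}$ and $h=c_2R^{-3}$, where $c_2$ is a small constant. Then $h$ is of the order of $h_0=h_1$. Let $\psi(s)=R^2(1-e^{-s^2/R^2})$ and
\[
g_\pm(z)=\sum_{i=1}^r\psi(z^{(i)})\pm\epsilon h^\beta B(z/h),
\]
where $B(v)$ is $\sin v^{(1)}$ for (a), $\cos v^{(1)}$ for (b), and $\sin v^{(1)}\cos v^{(r)}$ for (c).

The derivatives of $\psi$ of each order at least two are bounded uniformly in $R\ge1$. For large $n$ we have $3/2\le\psi''\le2$ on $[-2,2]$. Thus $\nabla^2g_\pm\succeq I_r$ on $[-2,2]^r$, and $g_\pm\ge2$ outside this cube, so that $g_\pm\in\mathcal G$. In (b), the minimizer is $0$ and the minima are $\pm\epsilon h^\beta$. In (a) and (c), the minimizer is $(s,0,\dots,0)$, where $\psi'(s)=\mp\epsilon h^{\beta-1}\cos(s/h)$. This forces $|s|\le\epsilon h$, and hence $\mp s\ge\epsilon h^{\beta-1}/4$.

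For $\iota\in\{0,1\}$, $|b|\le1$ and $\vartheta\in\R$, write $\beta_0(s)=b\cos(s/h+\vartheta)$ and
\[
D(y)=\int_\R s^\iota\big[p(y-\psi(s)-\beta_0(s))-p(y-\psi(s)+\beta_0(s))\big]e^{-s^2/2}ds.
\]
For real $t$,
\[
\int e^{\ii ty}D(y)dy=2\ii\,e^{-\sigma^2t^2/2}\int s^\iota e^{\ii t\psi(s)}\sin(t\beta_0(s))\,e^{-s^2/2}ds.
\]
The periodic function $\sin(t\beta_0(s))$ has mean zero. It is thus an absolutely convergent sum of harmonics $e^{\ii ks/h}$, $k\ne0$, with coefficients of modulus at most one. For the $k$th harmonic we move the contour to $\im s=\operatorname{sign}(k)R$. Since $|\psi|\le4R^2$ on the strip $|\im s|\le R$, the corresponding integral is at most $C\exp(4|t|R^2+R^2-|k|R/h)$. Summing over $k$ and inverting the Fourier transform, we obtain
\[
\sup_y|D(y)|\le C\exp\big(8R^4/\sigma^2+R^2-R^4/c_2\big)\le n^{-\Gamma},
\]
where $\Gamma$ is as large as we wish if $c_2$ is small enough.

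We apply this bound in the variable $z^{(1)}$ for (a) and (b), and in $z^{(r)}$ for (c), the other variables being fixed. In (a), $M_{g_+}=(M_{g_+}-M_{g_-})/2$ by symmetry, so $|M_{g_+}|\le n^{-\Gamma}$. In (b), $|p_{g_+}-p_{g_-}|\le n^{-\Gamma}$. In (c), the two densities of $Y$ given $Z^{(1)},\dots,Z^{(r-1)}$ differ by at most $n^{-\Gamma}$.

Finally, $|g_\pm|\le r\sqrt{\log n}+1$. Hence $Y$ lies in an interval $\mathcal Y=[-C\sqrt{\log n},C\sqrt{\log n}]$ with probability at least $1-n^{-2}$, which gives (b) and (c). On $\mathcal Y$ we have $N_{g_+}\ge n^{-C}$, where $C$ does not depend on $c_2$. Outside $\mathcal Y$ we use $M_{g_+}^2/N_{g_+}\le p_{g_+}$, which is the Cauchy--Schwarz inequality. For $\Gamma$ large this gives (a).
\end{proof}

\begin{lemma}\label{lem:design}
Fix $n$ and $g$, let $d\ge n+r$, and let $W$ be uniformly distributed. Given $W$, let the design be $\mathcal N(0,W^\top W+\kappa^2(I_d-W^\top W))$. There is a distribution $\Lambda$ on $\R^{n\times d}$, which does not depend on $g$, such that
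\[
\TV\big(\mathrm{Law}(\bX,\bZ,\by),\ \Lambda\otimes\mathrm{Law}(\bZ,\by)\big)\longrightarrow0,
\]
both when $\kappa\to\infty$ with $d$ fixed and when $d\to\infty$ with $\kappa=1$.
\end{lemma}

\begin{proof}
The pair $(\bZ,\by)$ is independent of $W$. Given this pair, the distribution of $\bX$ is invariant under right multiplication by orthogonal matrices. It is therefore the distribution of $(\bX\bX^\top)^{1/2}O$, where $O$ is an independent uniform $n\times d$ matrix with orthonormal rows. Moreover
\[
\kappa^{-2}\bX\bX^\top=\Sigma+\kappa^{-2}\bZ\bZ^\top,
\]
where $\Sigma$ is a standard $n\times n$ Wishart matrix with $d-r$ degrees of freedom, independent of $(\bZ,\by)$. Let $\Lambda$ be the distribution of $\kappa\Sigma^{1/2}O$. By dominated convergence, it suffices to show that, for each fixed symmetric matrix $B$, the total variation distance between $\Sigma+\kappa^{-2}B$ and $\Sigma$ tends to zero.

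Since $d-r\ge n$, the matrix $\Sigma$ has a density. When $\kappa\to\infty$, the claim is then the continuity of translations in $L^1$. When $d\to\infty$ with $n$ fixed, $(\Sigma-(d-r)I_n)/\sqrt{d-r}$ converges in total variation to a nondegenerate Gaussian symmetric matrix \citep[see][]{BDER}. Since $B/\sqrt{d-r}\to0$, the same continuity concludes the proof.
\end{proof}

\end{document}
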